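# A faster randomized infeasible interior-point algorithm for semidefinite optimization with sparse constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Liu and Bi proved an $O(n\log(1/\varepsilon))$ iteration bound for a full Nesterov–Todd step infeasible interior-point algorithm for semidefinite optimization. They assume an optimal pair with zero duality gap and $X^*+S^*\preceq\zeta I$. Under the same assumption, we give a randomized algorithm that finds an $\varepsilon$-solution with high probability in $O(n^{3/8}L)$ main iterations, where $L$ is logarithmic in $n$, $\zeta$, $1/\varepsilon$ and the norms of the data. A main iteration is more than one Newton step, so we also count real arithmetic operations. Suppose there are $O(n)$ constraint matrices with $z$ nonzero entries in total. Up to a factor $(nL)^{o(1)}$, the total cost is $n^{21/8}L$ if $z\le n^{5/4}$, and at most $n^{3/4}(n^2+z)L$ for every $z$. To our knowledge, the best earlier exponents were $2.75$ for the Max-Cut relaxation and $2.898$ for general problems with $\Theta(n)$ constraints and $z\le n^2$. They become $2.625$ and $2.75$. We claim no improvement for fully dense constraints.

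## 1 Introduction

Infeasible interior-point methods (IIPMs) solve semidefinite optimization (SDO) problems without a feasible starting point. Roos [18] proposed an IIPM for linear optimization that follows the centers of a family of perturbed problems by full Newton steps. It was carried over to SDO, with the Nesterov–Todd (NT) direction [15], in [11,13]. Wang, Liu and Bi [24, Theorem 5.3] treated a variant based on the kernel function $(t-1)^2$. For matrices of order $n$, they proved that

$$39n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_C^0\|\}}{\varepsilon}$$

iterations suffice if some optimal pair with zero gap satisfies $X^*+S^*\preceq\zeta I$.

Other infeasible-start schemes, such as the self-dual embedding, have $\sqrt n$ in place of $n$ [6,10]. Recent work has therefore concentrated on the total arithmetic cost. We quote it without logarithmic and $n^{o(1)}$ factors, using the bound $\omega\le9/4$ for the matrix multiplication exponent [16]. Let $m$ be the number of constraint matrices and $z$ their total number of nonzero entries.

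Jiang et al. [8] obtained the cost $\sqrt n(mn^2+m^\omega+n^\omega)$. Song and Zhang [20] obtained $n^\omega+n^2m^{3/2}$ for $m\le n$. For $m=\Theta(n)$ they reached $n^{13/4}$ on dense data [21]. For sparse data, with $m=\Theta(n)$ and $m\le n$, their bound [21, Theorem 1.4] is

$$\min\{n^{151/52}+n^{87/52}z^{8/13}+n^{21/26}z,\ \ n^{313/108}+n^{97/108}z\}.\tag{1}$$

These results use somewhat different regularity assumptions and accuracy measures from [24]. For problems such as the Max-Cut relaxation, a Newton system costs only $n^\omega$, and the classical methods need $n^{\omega+1/2}\le n^{11/4}$ operations. We know of no better high-accuracy bound for them.

We keep the assumption, the starting point and the perturbed problems of [24]. Theorem 5.2 gives at most $18n^{3/8}L$ main iterations for all $m$ and $z$, with high probability, together with their cost. For $m=O(n)$ it reads as follows, with a factor $(nL)^{o(1)}$ omitted in the last column.

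| Nonzero entries | Main iterations | Total operations |
|---|---|---|
| $z\le n^{5/4}$ | $O(n^{3/8}L)$ | $n^{21/8}L$ |
| $n^{5/4}\le z\le n^{15/8}$ | $O(n^{5/8}z^{-1/5}L)$ | $n^{19/8}z^{1/5}L$ |
| $z\ge n^{15/8}$ | $O(n^{1/4}L)$ | $n^{3/4}(n^2+z)L$ |

The cost is polynomially smaller than (1) for every $z$. Its exponent is below $11/4$ for $z<n^{15/8}$ and below $13/4$ for $z<n^{5/2}$.

The algorithm makes a barrier update longer than $1/\sqrt n$. It then finds the NT scaling of the new center by a stochastic iteration, which multiplies matrices only by blocks of about $\sqrt{m+n}$ columns. Such products take almost quadratic time [1,23], which is less than one Newton system costs.

Several ingredients come from earlier work.

- Jiang, Kyng and Zöcklein [9] recenter linear programs after a long step by randomized mirror descent. Lemma 4.1 plays the role of their relative monotonicity inequality.
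- Logarithmic coordinates for the central path appear in [17]. Matrix exponential updates with Gaussian sketches appear in [3].
- Song and Zhang [21] group short steps into epochs and measure the movement by the function that we call $\Psi$.
- The matrix $\Sigma$ below underlies the barriers in [2,20]. Sketches of the SDO Hessian are used in [19,20,21].
- Passing a preconditioner along a slowly changing sequence is an idea from [12]. Random range finding, and deflation before sketching, are from [7,14].

Section 2 collects the tools. Section 3 describes the algorithm, and Section 4 studies the barrier function. Section 5 proves the complexity bound. Section 6 gives two applications, and Section 7 concludes.

We write $\mathcal S^n$ for the symmetric matrices of order $n$, $\langle A,B\rangle=\mathrm{Tr}(A^TB)$ and $\mathrm{sym}(A)=(A+A^T)/2$. The Euclidean and Frobenius norms are $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. A real arithmetic operation, a comparison, a square root and a Gaussian or uniform sample each cost one unit. A Gaussian matrix has independent standard normal entries.

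## 2 Preliminaries

### 2.1 The SDO problem

Let $C\in\mathcal S^n$, $b\in\mathbb R^m$, and let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent. Put $\mathcal A(X)=(\langle A_i,X\rangle)_i$ and $\mathcal A^*(y)=\sum_iy_iA_i$. We consider

$$(P)\ \ \min\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},\qquad (D)\ \ \max\{b^Ty:\mathcal A^*(y)+S=C,\ S\succeq0\}.$$

The $A_i$ are given as lists of nonzero entries, $z$ in total, while $C$ may be dense. As in [24], we assume that $\zeta$ is known and that some optimal solution satisfies

$$\langle X^*,S^*\rangle=0,\qquad X^*+S^*\preceq\zeta I.\tag{2}$$

An $\varepsilon$-solution is a triple $(X,y,S)$ with $X,S\succeq0$ for which $\langle X,S\rangle$, $\|b-\mathcal A(X)\|$ and $\|C-\mathcal A^*(y)-S\|$ are at most $\varepsilon$. We may take $0<\varepsilon\le1\le\zeta$.

Set $r_b^0=b-\zeta\mathcal A(I)$, $R_C^0=C-\zeta I$, $\alpha=(\sum_i\|A_i\|^2)^{1/2}$, and

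$$d=m+n,\qquad L=\left\lceil\log_2\frac{2\max\{n\zeta^2,\|r_b^0\|,\|R_C^0\|,\alpha\zeta\}}{\varepsilon}\right\rceil,\qquad \ell=\lceil c\ln(dL)\rceil .$$

Here $c$ is a sufficiently large absolute constant. Thus $\ell$ is large, and each fixed polynomial in $d,L,\ell$ that occurs below is at most $2^{\ell/10}$. Constants in $O(\cdot)$ do not depend on $c$. The notation $\hat O(\cdot)$ hides a factor $O_\delta((dL)^\delta)$ for any fixed $\delta>0$.

### 2.2 Special matrix functions

We use the kernel function $\psi(t)=(t-1)^2/t$. For $P,P'\succ0$ and $W\in\mathcal S^n$, define

$$\Psi(P,P')=\sum_i\psi(\lambda_i(P^{-1}P'))=\mathrm{Tr}(P^{-1}P')+\mathrm{Tr}(P'^{-1}P)-2n,$$

$$\Phi(W)=\Psi(I,e^W)=\|e^{W/2}-e^{-W/2}\|^2.$$

The function $\Psi$ is symmetric and invariant under simultaneous congruence. We have $\nabla\Phi(W)=e^W-e^{-W}$ and

$$\|\nabla\Phi\|^2\le\Phi(\Phi+4),\qquad e^{\|W\|_2}\le\Phi+2,\qquad \nabla^2\Phi[Y,Y]\le(\Phi+2)\|Y\|^2.\tag{3}$$

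The first two bounds follow from the eigenvalues of $W$. For the third, the Hessian multiplies the entries of $Y$, in an eigenbasis of $W$, by divided differences of $2\sinh$. These are at most $2\cosh\|W\|_2\le\Phi+2$.

The algorithm evaluates only the polynomials

$$f_1(w)=\sum_{i=1}^\ell\frac{(w/2)^i}{i!},\qquad f_2(w)=\sum_{i=1}^\ell\frac{(w/2)^i}{(i+1)!}.$$

For $|w|\le\ell/5$ they are within $e^{-\ell}$ of $\bar f_1(w)=e^{w/2}-1$ and $\bar f_2(w)=\int_0^1\bar f_1(sw)\,ds$, respectively. These limits satisfy

$$\bar f_1^2+w\bar f_2=e^w-1-w,\qquad \max\{|w|,|\bar f_1|,|\bar f_2|\}\le|e^{w/2}-e^{-w/2}|.\tag{4}$$

### 2.3 Matrix products

For $1/2\le\beta\le1$, a matrix product with dimensions $d,d,d^\beta$, in any order, has exponent at most $1+\beta+1/(4\beta)$ [1,16,23]. By convexity of this expression, its cost is

$$\hat O(d^{7/4+\beta/2}).\tag{5}$$

Call a matrix *thin* if it has $\hat O(\sqrt d)$ columns. Multiplying a matrix of order $d$ by a thin one costs $\hat O(d^2)$, and so does forming $UV^T$ for thin $U,V$. Square products, inverses and Cholesky factors of order $d$ cost $\hat O(d^{9/4})$, the last two by block recursion [4].

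### 2.4 Random matrices

Let $\Gamma$ be an $n\times k$ Gaussian matrix and $\Delta=\Gamma\Gamma^T/k$. Then $\mathbb E\Delta=I$ and

$$\mathbb E\langle A,\Delta-I\rangle^2\le\frac2k\|A\|^2,\qquad \mathbb E\|A(\Delta-I)B\|^2\le\frac2k\|A\|^2\|B\|^2.\tag{6}$$

The first bound follows from $\mathrm{Var}(g^TAg)=2\|\mathrm{sym}A\|^2$ for a Gaussian vector $g$. The second is the first applied to each entry.

**Lemma 2.1** *Let $M$ be a random matrix with both dimensions at most $e^\ell$ and with $\mathbb EM^TM\preceq I$. Let $1\le v\le2d$, and suppose that one of the following holds:*

*(a) $M$ is linear in a Gaussian vector and $\mathbb EMM^T\preceq vI$;*

*(b) $M$ is a row vector, bilinear in two independent Gaussian vectors, and $\mathbb E\|M\|^2\le v$.*

*For $s=\lceil\ell^6v\rceil$ independent copies $M_i$, with probability at least $1-e^{-\ell}$,*

$$\Big\|\frac1s\sum_iM_i^TM_i-\mathbb EM^TM\Big\|_2\le\frac1\ell .$$

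*Proof* We first show that $\Pr(\|M\|_2^2>u^2v)\le e^{-u/5}$ for $u\ge\ell$. In case (a), the Gaussian series bound [22, Theorem 4.1.1] gives the smaller value $2e^\ell e^{-u^2/2}$.

For case (b), every centered normal vector $x$ satisfies $\mathbb E\exp(\|x\|^2/(4\mathbb E\|x\|^2))\le\sqrt2$, by Jensen's inequality. Apply this conditionally to one Gaussian argument and then to the other. This gives the bound $2\sqrt2e^{-u/4}$.

Now replace $M_i$ by zero whenever $\|M_i\|_2^2>B:=400\ell^2v$. This affects some sample with probability at most $se^{-4\ell}$, and it changes the mean by $O(Be^{-4\ell})$. The centered summands have norm at most $B$ and second moment at most $BI$. By the matrix Bernstein inequality [22, Theorem 6.1.1], their sum has norm at least $t$ with probability at most $2e^\ell\exp(-t^2/(2sB+2Bt/3))$. For $t=s/(2\ell)$, this is at most $2\exp(\ell-\ell^2/4800)$. □

## 3 Infeasible full NT step IPM

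### 3.1 The perturbed problems

For $0<\nu\le1$ put $\mu=\nu\zeta^2$. The center $(X(\nu),y(\nu),S(\nu))$ is defined by

$$\mathcal A(X)=b-\nu r_b^0,\qquad \mathcal A^*(y)+S=C-\nu R_C^0,\qquad XS=\mu I,\qquad X,S\succ0.\tag{7}$$

The linear equations have the positive definite solution

$$X_\nu=(1-\nu)X^*+\nu\zeta I,\qquad S_\nu=(1-\nu)S^*+\nu\zeta I.$$

Hence the center exists and is unique [6]. Its NT scaling matrix is $P(\nu)=X(\nu)/\sqrt\mu$, and $P(1)=I$.

The algorithm keeps a nonsingular $G$ for which $P=GG^T$ approximates $P(\nu)$. Let $\mathcal P$ be the orthogonal projector of $\mathcal S^n$ onto $\mathrm{span}\{G^TA_iG\}$, and let $\mathcal Q=\mathrm{Id}-\mathcal P$. The scaled center is

$$X_\circ=G^{-1}X(\nu)G^{-T}/\sqrt\mu=e^{W_\circ},\qquad S_\circ=G^TS(\nu)G/\sqrt\mu=e^{-W_\circ}.$$

We look for $W_\circ$ as a zero of the residual map

$$R(W)=\mathcal P(e^W-X_\circ)-\mathcal Q(e^{-W}-S_\circ).\tag{8}$$

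### 3.2 Search directions

The NT normal matrix is $H=(\mathrm{Tr}(A_iPA_jP))_{i,j}$. We do not form it. For $Z\in\mathbb R^{m\times m}$ define

$$\mathcal B(x)=G^T\mathcal A^*(Zx)G,\qquad B_a=\mathcal B(e_a),\qquad \mathcal B^*(Y)=(\langle B_a,Y\rangle)_a,\qquad \Sigma=\sum_{a=1}^mB_a^2.$$

**Definition 3.1** A *preconditioner* for $G$ is a pair $(Z,U)$, where $U$ is thin with orthonormal columns, such that

$$\tfrac12I\preceq Z^THZ\preceq I,\qquad \Pi\Sigma\Pi\preceq\sqrt m\,I\quad\text{for }\Pi=I-UU^T.$$

Since $\mathcal B^*\mathcal B=Z^THZ$, the first condition gives $\frac12\mathcal P\preceq\mathcal B\mathcal B^*\preceq\mathcal P$. Section 5.3 constructs preconditioners.

#### 3.2.1 Search directions for the feasibility step

Take the full NT step from $(\sqrt\mu P,\sqrt\mu P^{-1})$ that restores the linear equations in (7) and satisfies $\Delta X+P\Delta SP=0$. This last equation is the one used for the feasibility step in [11,24]. The step ends at

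$$S[y]=C-\nu R_C^0-\mathcal A^*(y),\qquad X[y]=2\sqrt\mu P-PS[y]P,$$

where $y$ solves $\mathcal A(X[y])=b-\nu r_b^0$. We approximate $y$ by $2\ell^2$ iterations of

$$y\leftarrow y+ZZ^T\big(b-\nu r_b^0-\mathcal A(X[y])\big),\tag{9}$$

and return $y$ and $D=G^TS[y]G/\sqrt\mu-I$. The scaled forms of $X[y]$ and $S[y]$ are $I-D$ and $I+D$. For the exact step, (8) therefore gives $D=R(0)$.

Iteration (9) starts from $y_0+(\nu_0-\nu)\hat y$. Here $(\nu_0,y_0)$ belongs to the last accepted iterate, and $\hat y$ is computed once so that

$$\|R_C^0-\mathcal A^*(\hat y)\|\le2\sqrt n\,\zeta.\tag{10}$$

#### 3.2.2 Search directions for centering steps

A *centering stage* receives $G$, a preconditioner, the matrix $D$, and a guess $\rho$ for an upper bound on $\Psi(P,P(\nu))$. Put

$$N=\ell^4\rho,\qquad\eta=\frac1{\ell^6N},\qquad T=\lceil\ell^3/\eta\rceil,\qquad k=\lceil N+16\sqrt m\rceil .$$

For a given $W$, draw independent copies $\Delta,\Delta_0,\dots,\Delta_{\ell-1}$ of the matrix in (6), and set

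$$M_\pm=\mathrm{sym}\big(f_1(\pm W)\Delta f_1(\pm W)\pm W\Delta f_2(\pm W)\big).$$

Starting from $x_0=0$, compute

$$Y_i=D-M_-+\mathcal B(x_i),\qquad \hat Y_i=Y_i+\Pi Y_i\Pi(\Delta_i-I),\qquad x_{i+1}=x_i+\mathcal B^*(D+M_+-\hat Y_i).\tag{11}$$

The estimate of $R(W)$ is $\hat R(W)=W+Y_\ell$. The stage takes the centering steps

$$W_0=0,\qquad W_{t+1}=W_t-\eta\hat R(W_t),$$

with fresh samples at each step. It then picks $W$ uniformly from $W_0,\dots,W_{T-1}$.

If $\mathrm{Tr}(W^{2\ell})>(\ell/5)^{2\ell}$, the stage leaves $G$ unchanged. Otherwise $\|W\|_2\le\ell/5$, so $E=I+f_1(W/\ell)$ satisfies

$$2^{-1/4}I\preceq E\preceq2^{1/4}I.\tag{12}$$

In that case the stage repeats $G\leftarrow GE$ exactly $\ell$ times, and renews the preconditioner each time.

### 3.3 An iteration of the algorithm

The threshold parameter is

$$\tau=\min\big\{d^{1/2},\ \max\{d^{1/4},\,z^{2/5}d^{-1/4}\}\big\}.\tag{13}$$

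Let $\theta_0$ be the largest of $1,\frac12,\frac14,\dots$ that does not exceed $\sqrt{\tau/n}$. Since $d\le2n^2$, we have $\tau<2n$, and so $\theta_0>\frac12\sqrt{\tau/n}$.

> **Algorithm 1**
>
> Set $G=I$, $y=0$, $\nu=1$. Compute a preconditioner and $\hat y$. Divide $[0,L]$ into a list of intervals of length $\theta_0$.
>
> **Main iteration** (repeat until the list is empty):
>
> 1. Take the leftmost interval $[t,t+\theta]$, and set the target $\nu=2^{-t-\theta}$.
> 2. Run $\ell$ independent trials, each from the last accepted iterate. A trial proceeds as follows.
>    - For $\rho=2\tau,\tau,\tau/2,\dots$, as long as $\rho>10^{-3}$, do a feasibility step and then a centering stage.
>    - Do one more feasibility step. The trial succeeds if $\|D\|\le1/10$.
> 3. If a trial succeeds, accept its $G$, $y$, $\nu$ and preconditioner, and delete the interval. Otherwise replace the interval by its two halves.
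>
> Finally, do $L$ more iterations of (9), and output $(X[y],y,S[y])$.

The algorithm reports failure if a factorization breaks down or if it needs more than $18\sqrt{n/\tau}\,L$ main iterations.

## 4 The properties of the barrier function

Fix $G$ and $\nu$, and define

$$J(W)=\Psi(e^W,X_\circ),\qquad F(W)=\Phi(W)-\Phi(W_\circ)-\langle\nabla\Phi(W_\circ),W-W_\circ\rangle .$$

Write $J_0=J(0)=\Phi(W_\circ)=\Psi(P,P(\nu))$.

**Lemma 4.1** *For every $W$,*

$$\langle\nabla F(W),R(W)\rangle=\|R(W)\|^2+J(W).$$

*In particular, $\|R(0)\|\le\sqrt{J_0(J_0+4)}$, and $\|R(0)\|\le1/9$ implies $J_0\le1/20$.*

*Proof* Let $\delta X=e^W-X_\circ$ and $\delta S=e^{-W}-S_\circ$. Then $\nabla F=\delta X-\delta S$ and $J=-\langle\delta X,\delta S\rangle$. Since $\mathcal P+\mathcal Q=\mathrm{Id}$,

$$\langle\delta X-\delta S,\mathcal P\delta X-\mathcal Q\delta S\rangle=\|\mathcal P\delta X\|^2+\|\mathcal Q\delta S\|^2-\langle\delta X,\delta S\rangle,$$

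which is the identity. At $W=0$ we have $\nabla F(0)=-\nabla\Phi(W_\circ)$. Hence (3) gives $\|R(0)\|^2+J_0\le\|R(0)\|\sqrt{J_0(J_0+4)}$, and both consequences follow. □

**Lemma 4.2** *We have $F\ge0$, $\Phi(W)\le4F(W)+2J_0$, and $F(0)\le(1+\ln(J_0+2))J_0$.*

*Proof* For real $u,w$,

$$e^u-e^w-e^w(u-w)\ge(e^{u/2}-e^{w/2})^2,$$

because this is equivalent to $e^{(u-w)/2}\ge1+(u-w)/2$. Apply it to each pair of eigenvalues of $W$ and $W_\circ$, and to their negatives. Sum the results, weighted by the squared inner products of the corresponding eigenvectors. This gives

$$F(W)\ge\|e^{W/2}-e^{W_\circ/2}\|^2+\|e^{-W/2}-e^{-W_\circ/2}\|^2.$$

Thus $F\ge0$ and $\sqrt{\Phi(W)}\le\sqrt{J_0}+\sqrt{2F(W)}$, which proves the second claim.

For the last claim, $F(0)=\langle\nabla\Phi(W_\circ),W_\circ\rangle-J_0$. Use $2w\sinh w\le(2+|w|)(2\cosh w-2)$ and (3). □

**Lemma 4.3** *If $\Psi(P,P')\le1/20$, then $P\preceq2P'$, and $\Psi(P,P'')\le\frac43\Psi(P',P'')+\frac25$ for every $P''\succ0$.*

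*Proof* By congruence we may take $P'=I$. The first claim follows from $\psi(2)>1/20$. For the second, expand

$$\Psi(P,P'')=\Psi(P,I)+\Psi(I,P'')+\langle P-I,P''^{-1}-I\rangle+\langle P^{-1}-I,P''-I\rangle .$$

Since $(t-1)^2+(t^{-1}-1)^2=\psi(t)(\psi(t)+2)$, the Cauchy–Schwarz inequality bounds the sum of the last two terms by $\frac13(\Psi(I,P'')+1)$. □

The next lemma controls the distance between consecutive perturbed centers on average.

**Lemma 4.4** *Let $\theta\in\{1,\frac12,\frac14,\dots\}$ and $\Psi_i=\Psi(P(2^{-i\theta}),P(2^{-(i+1)\theta}))$ for $0\le i<L/\theta$. Then $\Psi_i\le4n$ and $\sum_i\Psi_i\le4n\theta L$. Moreover, $\mathrm{Tr}(X(\nu)+S(\nu))\le2n\zeta$ for all $\nu$.*

*Proof* Write $X,S$ for the center at $\nu$. Since $\langle X-X_\nu,S-S_\nu\rangle=0$, assumption (2) gives

$$\nu\zeta\,\mathrm{Tr}(X+S)\le\langle X,S_\nu\rangle+\langle X_\nu,S\rangle=n\mu+\langle X_\nu,S_\nu\rangle\le2n\mu .$$

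This is the trace bound.

Put $K_X=\zeta I-X^*$ and $K_S=\zeta I-S^*$. Both lie between $0$ and $\zeta I$, so

$$\varphi(\nu)=\zeta^{-2}\big(\langle X,K_S\rangle+\langle S,K_X\rangle-\nu\langle K_X,K_S\rangle\big)\in[-n,2n].$$

Let $X',S'$ be the center at $\nu'=2^{-\theta}\nu$. By (7), the matrix $X-X'-(\nu-\nu')K_X$ lies in the kernel of $\mathcal A$, and $S-S'-(\nu-\nu')K_S$ lies in the range of $\mathcal A^*$. Their orthogonality reads

$$\langle X-X',S-S'\rangle=(\mu-\mu')(\varphi(\nu)-\varphi(\nu')).$$

The left side equals $n(\mu+\mu')-\sqrt{\mu\mu'}\,(\Psi(P(\nu),P(\nu'))+2n)$. With $q=2^{\theta/2}$, we obtain

$$\Psi(P(\nu),P(\nu'))=n(q+q^{-1}-2)+(q-q^{-1})(\varphi(\nu')-\varphi(\nu)).$$

For $\theta\le1$ we have $q+q^{-1}-2\le\theta^2/8$ and $q-q^{-1}\le\theta$. So each $\Psi_i\le4n$. The second term telescopes, which gives $\sum_i\Psi_i\le n\theta L/8+3n\theta$. □

## 5 Analysis of the algorithm

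In Sects. 5.1 and 5.2 we assume that all preconditioners satisfy Definition 3.1. The probability that one does not is accounted for in Sect. 5.4.

### 5.1 Analysis of the centering step

Throughout this subsection, $10^{-3}<\rho\le2\tau$ and $\|D-R(0)\|\le2^{-\ell}$. Note that $N\ge\rho+1$.

**Lemma 5.1** *If $\Phi(W)\le6N$, then*

$$\|\mathbb E\hat R(W)-R(W)\|\le2^{-\ell/2},\qquad \mathbb E\|\hat R(W)\|^2=O(\|R(W)\|^2+N).$$

*Proof* By (3), $\|W\|_2\le\ell/10$. Put $\bar M_\pm=e^{\pm W}-I\mp W$. These matrices are positive semidefinite, and their traces sum to $\Phi(W)$. From (8),

$$R(W)=W+R(0)+\mathcal P\bar M_+-\mathcal Q\bar M_-.$$

By (4), the matrices $W$, $f_1(\pm W)$ and $f_2(\pm W)$ have norm $O(\sqrt N)$, and $\|\mathbb EM_\pm-\bar M_\pm\|\le2^{-\ell}$. By (6), the variance of $M_\pm$ is $O(N^2/k)=O(N)$. Therefore

$$Y_*=D+\mathcal PM_+-\mathcal QM_-$$

has mean within $3\cdot2^{-\ell}$ of $R(W)-W$, and $\mathbb E\|Y_*\|^2=O(\|R(W)\|^2+N)$.

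We now show that (11) approximates $Y_*$. Let $\mathcal E_i=Y_i-Y_*$ and $\xi_i=\mathcal B^*(\hat Y_i-Y_i)$. Since $\mathcal B^*(D+M_+)=\mathcal B^*(Y_*)$,

$$\mathcal E_0=-\mathcal P(M_++M_-),\qquad \mathcal E_{i+1}=(\mathcal P-\mathcal B\mathcal B^*)\mathcal E_i-\mathcal B(\xi_i).$$

Given the past, $\xi_i$ has mean zero. With $Y'=\Pi Y_i\Pi$, the bound (6) and Definition 3.1 show that its conditional variance is at most

$$\frac2k\sum_a\|Y'B_a\|^2=\frac2k\mathrm{Tr}(Y'\,\Pi\Sigma\Pi\,Y')\le\frac{2\sqrt m}k\|Y_i\|^2\le\frac18\|Y_i\|^2.$$

Consequently,

$$\|\mathbb E\mathcal E_{i+1}\|\le\tfrac12\|\mathbb E\mathcal E_i\|,\qquad \mathbb E\|\mathcal E_{i+1}\|^2\le\tfrac12\mathbb E\|\mathcal E_i\|^2+\tfrac14\mathbb E\|Y_*\|^2.$$

Also $\mathbb E\|\mathcal E_0\|^2=O(N^2)$. Hence $\|\mathbb E\mathcal E_\ell\|=O(2^{-\ell}N)$ and $\mathbb E\|\mathcal E_\ell\|^2\le1+\frac12\mathbb E\|Y_*\|^2$. Both claims follow from $\hat R=W+Y_*+\mathcal E_\ell$. □

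**Theorem 5.1** *If $\Psi(P,P(\nu))\le\rho$, then with probability $1-O(\ell^{-2})$ the centering stage returns a scaling $P^+$ with $\Psi(P^+,P(\nu))\le\rho/2$.*

*Proof* Let $\tilde F=N\ln(1+F/N)$. By Lemma 4.2, $\Phi+2\le4(F+N)$. So (3) gives, on all of $\mathcal S^n$,

$$\nabla^2\tilde F[Y,Y]\le\frac N{N+F}(\Phi+2)\|Y\|^2\le4N\|Y\|^2.$$

Let $\sigma$ be the smaller of $T$ and the first $t$ with $F(W_t)>N$. For $t<\sigma$ we have $\Phi(W_t)\le6N$ and $\|\nabla F(W_t)\|=O(N)$. Moreover, $\nabla\tilde F(W_t)$ equals $\nabla F(W_t)$ times a factor in $[\frac12,1]$.

Write $R_t=R(W_t)$, and let $\mathbb E_t$ denote expectation given $W_0,\dots,W_t$. For $t<\sigma$, Lemmas 4.1 and 5.1 give

$$\mathbb E_t\tilde F(W_{t+1})\le\tilde F(W_t)-\frac\eta2\big(\|R_t\|^2+J(W_t)\big)+O(\eta N2^{-\ell/2})+O\big(N\eta^2(\|R_t\|^2+N)\big).$$

Since $N\eta=\ell^{-6}$ and $N=\ell^4\rho$, it follows that

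$$\mathbb E_t\tilde F(W_{t+1})\le\tilde F(W_t)-\frac\eta2J(W_t)+O(\eta\rho/\ell^2).$$

Sum over $t<\sigma$, and use $\tilde F(0)\le F(0)\le\ell\rho$ from Lemma 4.2. We obtain

$$N\ln2\cdot\Pr(\sigma<T)+\frac\eta2\,\mathbb E\sum_{t<\sigma}J(W_t)=O(\ell\rho).$$

Thus $\Pr(\sigma<T)=O(\ell^{-3})$. Since $\eta T\ge\ell^3$, Markov's inequality shows that the selected $W$ satisfies $\Phi(W)\le6N$ and $J(W)\le\rho/4$ with probability $1-O(\ell^{-2})$.

In that event $\|W\|_2\le\ell/10$, so $W$ passes the trace test and $P^+=GE^{2\ell}G^T$. The matrices $E^{2\ell}$ and $e^W$ commute, and their corresponding eigenvalues have ratio $1+O(\ell e^{-\ell})$. Hence

$$\Psi(P^+,P(\nu))=\Psi(E^{2\ell},X_\circ)\le\rho/4+O(\ell e^{-\ell}(n+\rho))\le\rho/2.\qquad\square$$

**Lemma 5.2** *Apart from renewing preconditioners, a centering stage costs $\hat O(\tau(d^2+z))$.*

*Proof* Since $\tau\le\sqrt d$, we have $k=\hat O(\sqrt d)$ and $T=\hat O(\tau)$. For thin $V,V'$, each of

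$$\mathcal B(x)V=G^T\big(\mathcal A^*(Zx)(GV)\big),\qquad \mathcal B^*(VV'^T)=Z^T\mathcal A\big((GV)(GV')^T\big)\tag{14}$$

costs $\hat O(d^2+z)$.

Store $W_t$ as an explicit matrix plus a term $\mathcal B(x)$, of which only $x$ is kept. A centering step preserves this form. Horner's rule and (14) give thin factors of $M_\pm$, and hence also the explicit matrices $M_\pm$. If $\Delta_i=\Gamma_i\Gamma_i^T/k$, then

$$\hat Y_i=U(Y_iU)^T+(\Pi Y_iU)U^T+\tfrac1k(\Pi Y_i\Pi\Gamma_i)\Gamma_i^T,$$

which again has thin factors. The vector $\mathcal B^*(D)$ is computed once per stage. So each step costs $\hat O(d^2+z)$.

Forming $\mathcal B^*(D)$, the selected $W$, its powers and the new $G$ costs $\hat O(d^{9/4}+z)$. This is within the bound, because $\tau\ge d^{1/4}$. □

### 5.2 Analysis of the feasibility step

**Lemma 5.3** *Every feasibility step costs $\hat O(d^{9/4}+z)$ and returns $D$ with $\|D-R(0)\|\le2^{-\ell}$. Each further iteration of (9) reduces this error by a factor of at least two. Every accepted iterate satisfies*

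$$\|D\|\le1/10,\qquad\Psi(P,P(\nu))\le1/20,\qquad\mathrm{Tr}P\le4n\zeta/\sqrt\mu.\tag{15}$$

*Proof* One iteration of (9) costs $\hat O(d^{9/4}+z)$. The error $D-R(0)$ lies in the range of $\mathcal P$, and (9) applies $\mathcal P-\mathcal B\mathcal B^*$ to it. This operator has norm at most $1/2$.

We bound the initial error by induction over the accepted iterates. The starting point satisfies (15) with $D=0$. Suppose that the last accepted iterate $(G_0,y_0,\nu_0)$ satisfies (15), and let $S_0$ be its slack.

The starting slack in (9) is $S_0+(\nu_0-\nu)(R_C^0-\mathcal A^*(\hat y))$. By (10) and (15), its norm in the scaling given by $G_0$ and $\mu_0$ is at most $2\sqrt n+8n^{3/2}$. By Lemmas 4.3 and 4.4, $\Psi(G_0G_0^T,P(\nu))\le6n$.

During a trial, $G$ is $G_0$ times at most $\ell^2$ factors satisfying (12), and $\mu\ge\mu_0/2$. So in the current scaling, both $J_0$ and the norm of the starting slack are $O(n^{3/2}2^{\ell^2/2})$. Since $\|R(0)\|\le J_0+2$, the initial error is at most $2^{\ell^2}$. Therefore $2\ell^2$ iterations suffice.

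A successful trial thus has $\|R(0)\|\le1/9$. Lemma 4.1 gives $\Psi(P,P(\nu))\le1/20$. Lemmas 4.3 and 4.4 then give the trace bound. □

### 5.3 Construction of the preconditioner

**Lemma 5.4** *Suppose that $Z^THZ\preceq I$ and $1\le v\le2\sqrt m$. Draw $\lceil\ell^6v\rceil$ independent vectors $w=\mathcal B(\xi)g$, with $\xi$ and $g$ independent Gaussian vectors. Let $\Pi$ project onto the orthogonal complement of their span. Then $\Pi\Sigma\Pi\preceq(m/v)I$ with probability at least $1-e^{-\ell}$. An orthonormal basis of the span costs $\hat O(d^2+\sqrt d\,z)$.*

*Proof* We have $\mathbb Eww^T=\Sigma$ and $\mathrm{Tr}\,\Sigma=\mathrm{Tr}(Z^THZ)\le m$. Apply Lemma 2.1(b) to $M=w^T(\Sigma+\frac mvI)^{-1/2}$. The sample covariance $\hat\Sigma$ then satisfies

$$\hat\Sigma\succeq\Sigma-\tfrac1\ell\big(\Sigma+\tfrac mvI\big).$$

The claim follows from $\Pi\hat\Sigma\Pi=0$.

For the cost, the multiplications by $Z$, $G$ and $G^T$ are thin products. Each sample also needs one sparse multiplication, of cost $O(n+z)$. Gram–Schmidt costs $\hat O(nm)$. □

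**Lemma 5.5** *Given $Z$ with $\frac18I\preceq Z^THZ\preceq I$, a preconditioner for $G$ can be computed in $\hat O(\tau(d^2+z))$ operations, with failure probability at most $\ell e^{-\ell}$.*

*Proof* **Splitting the norm.** Let $r=\lceil\log_2\sqrt m\rceil$ and $\Pi_0=I$. Apply Lemma 5.4 with $v=2^j$, for $1\le j\le r$, to initial segments of one sequence of samples. This gives projectors $\Pi_0\succeq\dots\succeq\Pi_r$ with $\Pi_j\Sigma\Pi_j\preceq m2^{-j}I$. For $j=0$, this bound follows from $\mathrm{Tr}\,\Sigma\le m$.

For $j<r$, let $U_j$ be an orthonormal basis of the range of $\Pi_j-\Pi_{j+1}$, and put $V_j=\Pi_{j+1}+U_jU_j^T/\sqrt2$. Every $Y\in\mathcal S^n$ satisfies

$$\|Y\|^2=2\sum_{j<r}\|U_j^TYV_j\|^2+\|\Pi_rY\Pi_r\|^2.$$

For the last term, take a Gaussian $\Gamma$ with $s=\lceil\ell^6\sqrt m\rceil$ columns. Put $U_r=\Pi_r\Gamma/\sqrt{2s}$ and $V_r=\Pi_r$. Apply Lemma 2.1(a), with $v=\sqrt m$, to the map $x\mapsto\Pi_r\mathcal B(x)\Pi_rg$ and to the row $m^{-1/4}g^T(\Pi_r\Sigma\Pi_r)^{1/2}$. We obtain, for all $x$,

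$$\big|\,2\|U_r^T\mathcal B(x)V_r\|^2-\|\Pi_r\mathcal B(x)\Pi_r\|^2\big|\le\|x\|^2/\ell,\qquad U_r^T\Sigma U_r\preceq\sqrt m\,I.$$

**Sketching the pieces.** For $0\le j\le r$, let $v_j=2m2^{-j}$ and consider $M:x\mapsto U_j^T\mathcal B(x)V_jg$. By the bounds above, $\mathbb EM^TM\preceq I$ and

$$\mathbb EMM^T=\sum_aU_j^TB_aV_j^2B_aU_j\preceq U_j^T\Sigma U_j\preceq v_jI.$$

Take fresh Gaussian matrices $\Gamma_j$ with $s_j=\lceil\ell^6v_j\rceil$ columns, and define $\tilde H$ by

$$y^T\tilde Hy=\sum_{j=0}^r\frac2{s_j}\big\|(GU_j)^T\mathcal A^*(y)(GV_j\Gamma_j)\big\|^2.$$

Lemma 2.1(a) gives $\|Z^T(\tilde H-H)Z\|_2\le(2r+3)/\ell\le1/24$. Hence $\frac23H\preceq\tilde H\preceq\frac43H$.

A Cholesky factorization yields $Z'$ with $Z'^T\tilde HZ'=\frac23I$, so that $\frac12I\preceq Z'^THZ'\preceq I$. Lemma 5.4, applied to $Z'$ with $v=\sqrt m$, supplies $U$. Fewer than $\ell$ random events have been used.

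**Cost.** The matrix $\tilde H$ is the Gram matrix of $m$ vectors of length $\hat O(d)$. Everything except the computation of these vectors costs $\hat O(d^{9/4}+\sqrt d\,z)$.

Fix $j$ and let $K=\min\{2^j,\sqrt d\}$. We need $\hat U^TA_i\hat V$ for all $i$. Here $\hat U=GU_j$ has $\hat O(K)$ columns, and $\hat V=GV_j\Gamma_j$ has $\hat O(d/K)$ columns. There are two ways to proceed.

1. Form all $A_i\hat U$, and multiply them together by $\hat V^T$. This takes $\hat O(K)$ products with dimensions $d/K,d,d$. By (5), the cost is $\hat O(zK+d^{9/4}K^{1/2})$.
2. If $A_i$ has $z_i$ nonzero entries, then $\hat U^TA_i\hat V$ is a product with dimensions $\hat O(K),z_i,\hat O(d/K)$. Cut it into square products of order $K$, at a cost of $\hat O((z_i+K)dK^{-3/4})$. The sum over $i$ is $\hat O(zdK^{-3/4}+d^{9/4})$.

Use the cheaper way. A geometric mean with weights $3/5$ and $2/5$, together with $K\le\sqrt d$, gives

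$$\min\{d^{9/4}K^{1/2},\,zdK^{-3/4}\}\le\min\{d^{5/2},\,d^{7/4}z^{2/5}\}\le\tau d^2.$$

It remains to check that $\sqrt d\,z\le\tau(d^2+z)$. This is clear if $\tau=\sqrt d$. Otherwise $z\le d^{15/8}$, and then $\sqrt d\,z\le d^{7/4}z^{2/5}\le\tau d^2$. □

If $G$ is replaced by $GE$ with $E$ as in (12), the new normal matrix lies between $H/2$ and $2H$. So Lemma 5.5 applies to the old $Z$ divided by $\sqrt2$. This is how a centering stage renews the preconditioner.

For the initial $G=I$ we use a sparse embedding. Cohen [5] gives a random matrix with $O(m\log(m/\delta))$ rows and $O(\log(m/\delta))$ nonzero entries per column. With probability at least $1-\delta$, it preserves squared norms on a given $m$-dimensional subspace within a factor $1\pm\frac13$. Apply it to the vectorized $A_i$, with $\delta=e^{-\ell}$. This yields $\tilde H$ in $\hat O(d^{9/4}+z)$ operations, and $(Z,U)$ follows as above.

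### 5.4 Complexity analysis

**Theorem 5.2** *Suppose that $A_1,\dots,A_m$ are linearly independent with $z$ nonzero entries in total, that (2) holds, and that $0<\varepsilon\le1\le\zeta$. Let $d$ and $L$ be as in Sect. 2.1, and let $\tau$ be given by (13). With probability at least $1-1/(dL)$, Algorithm 1 finds an $\varepsilon$-solution of $(P)$ and $(D)$. It uses at most*

$$18\sqrt{n/\tau}\;L\ \le\ 18\,n^{3/8}L$$

*main iterations, each of cost $\hat O(\tau(d^2+z))$, and*

$$\hat O\big(\sqrt{n\tau}\,(d^2+z)\,L\big)$$

*operations in total. In particular, for $m=O(n)$ the total is $\hat O(n^{21/8}L)$ if $z=O(n^{5/4})$, and $\hat O(n^{3/4}(n^2+z)L)$ for every $z$.*

*Proof* **Initialization.** Starting from $\hat y=0$, repeat $L$ times

$$\hat y\leftarrow\hat y+ZZ^T\mathcal A(R_C^0-\mathcal A^*(\hat y)).$$

The component of $R_C^0-\mathcal A^*(\hat y)$ in the range of $\mathcal A^*$ then has norm at most $2^{-L}\|R_C^0\|\le\zeta$. The orthogonal component has norm at most $\|S^*-\zeta I\|\le\sqrt n\,\zeta$. This proves (10).

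**Success of a main iteration.** Call an interval $[t,t+\theta]$ *short* if $\Psi(P(2^{-t}),P(2^{-t-\theta}))\le\tau$. On a short interval, (15) and Lemma 4.3 show that each trial starts with $J_0\le2\tau$.

A trial has at most $\ell$ stages. By Theorem 5.1 and Lemma 5.5, it ends with $J_0\le10^{-3}$ and valid preconditioners with probability at least $1/2$. In that case $\|D\|\le1/10$, by Lemmas 4.1 and 5.3. So a short interval is split with probability at most $2^{-\ell}$.

The numbers of main iterations and of preconditioners are bounded by fixed polynomials in $d,L,\ell$. Hence, with probability at least $1-1/(dL)$, all preconditioners are valid and no short interval is split. Assume this from now on.

**Number of main iterations.** By Lemma 4.4, at most $4n\theta L/\tau$ dyadic intervals of length $\theta$ are not short. Summing over $\theta=\theta_0,\theta_0/2,\dots$ bounds the number of splits by $8n\theta_0L/\tau$. Each split adds two intervals. The number of main iterations is therefore at most

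$$\frac L{\theta_0}+\frac{16n\theta_0L}\tau\le18\sqrt{n/\tau}\,L.$$

Finally, $\tau\ge n^{1/4}$.

**Cost.** Lemmas 5.2, 5.3 and 5.5 bound the cost of a main iteration. The initialization and the final iterations of (9) cost $\hat O(\tau(d^2+z)L)$. This is within the stated total, because $\tau<2n$.

**Accuracy.** At the end, $\nu=2^{-L}$ and

$$X[y]=\sqrt\mu\,G(I-D)G^T,\qquad S[y]=\sqrt\mu\,G^{-T}(I+D)G^{-1},$$

with $\|D\|<1$. Both matrices are positive definite, and $\langle X[y],S[y]\rangle=\mu(n-\|D\|^2)\le\varepsilon$. The dual residual is $\nu R_C^0$, whose norm is at most $\varepsilon$.

By Lemma 5.3, $X[y]$ is within $4n\zeta2^{-\ell-L}$ of the result of the exact feasibility step. So the primal residual is at most $2^{-L}\|r_b^0\|+4n\alpha\zeta2^{-\ell-L}\le\varepsilon$. □

## 6 Examples

**The Max-Cut relaxation.** Take $A_i=e_ie_i^T$ and $b_i=1$ for $1\le i\le n$, with an arbitrary $C$. Both problems are strictly feasible. Every optimal pair has $\mathrm{Tr}X^*=n$ and $\mathrm{Tr}S^*=\mathrm{Tr}\,C-\langle C,X^*\rangle\le2n\|C\|$. So (2) holds with $\zeta=n(1+2\|C\|)$.

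Here $m=z=n$. With high probability, Theorem 5.2 gives an $\varepsilon$-solution in $\hat O(n^{21/8}L)$ operations, where $L=O(\log(2n(1+\|C\|)/\varepsilon))$.

**Factored constraints.** The same bound holds for dense constraints of low rank, if they are given in factored form.

**Corollary 6.1** *Assume the hypotheses of Theorem 5.2. Suppose that each $A_i$ is given as a sum of terms $\pm aa^T$, with $O(d)$ terms in total. Then an $\varepsilon$-solution can be found, with probability at least $1-1/(dL)$, in $\hat O(\sqrt n\,d^{17/8}L)$ operations. For $m=O(n)$ this is $\hat O(n^{21/8}L)$.*

*Proof* Run Algorithm 1 with $\tau=d^{1/4}$. Outside the cost estimate in Lemma 5.5, the analysis used only $d^{1/4}\le\tau\le d^{1/2}$.

Let $\Lambda$ have the vectors $a$ as its columns. Then $\mathcal A^*(y)=\Lambda\,\mathrm{Diag}(\tilde y)\Lambda^T$, where $\tilde y$ consists of signed copies of the entries of $y$. Likewise, $\mathcal A(X)$ consists of signed sums of diagonal entries of $\Lambda^TX\Lambda$.

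Hence the operations (14) and the samples in Lemma 5.4 reduce to thin products, of cost $\hat O(d^2)$. Evaluating $\mathcal A$ or $\mathcal A^*$ in full costs $\hat O(d^{9/4})$. The entries of $H$ are signed sums of squared entries of $\Lambda^TP\Lambda$, so $H$ can be formed and factored exactly in $\hat O(d^{9/4})$ operations. This replaces Lemma 5.5 and the initial embedding. Each of the at most $18\sqrt n\,d^{-1/8}L$ main iterations therefore costs $\hat O(d^{9/4})$. □

## 7 Concluding remarks

Under the assumption of [24], we have obtained a randomized IIPM with $O(n^{3/8}L)$ main iterations. For $m=O(n)$ and $z=O(n^{5/4})$, a main iteration costs $\hat O(n^{9/4})$, which is the current bound for one product of matrices of order $n$. The total cost is then polynomially below that of $\sqrt n$ such products.

The results concern exact real arithmetic and rely on asymptotically fast matrix multiplication. We make no claim about bit complexity or practical speed. For dense unfactored data, or for $m$ much smaller than $n$, the methods of [20,21] remain faster. We do not know whether the exponent $21/8$ can be reached for $m=O(n)$ and all $z\le n^2$, or whether it can be lowered to $5/2$.
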